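# Near-Optimal Bayesian Ambiguity Sets Without Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

As the amount of data grows, the smallest convex ambiguity set with a posterior feasibility guarantee approaches an ellipsoid whose radius does not depend on the dimension $d$ (Gupta 2019). This conclusion rests on normality of the posterior, which is least plausible when $d$ is large. We ask what remains of it when the posterior is far from normal. For every log-concave posterior and every sample size, we prove that the ellipsoid is still optimal, up to an arbitrarily small change of radius and a polytope with $O(d)$ vertices and vanishing mean width. The main tool is a Berry-Esseen theorem that holds in all directions at once and requires neither independence nor symmetry. Every isotropic log-concave vector has a tight frame such that each marginal's distance to normality is at most a constant times the square root of its Lyapunov ratio in that frame. The square root cannot be improved. We also show that $O(d)$ linear functionals approximately determine the quantiles of all marginals, normal or not. Consequently, whenever an exactly optimal ambiguity set exists, it can be approximated to any fixed accuracy by a second-order cone representation of polynomial size.

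*Key words:* distributionally robust optimization, Bayesian statistics, log-concave distributions, Berry-Esseen theorem

## 1. Introduction

Consider a decision maker who must satisfy $g(\theta^*,x)\le 0$ without knowing the parameter $\theta^*\in\mathbb R^d$ of the underlying distribution. In distributionally robust optimization, she uses $N$ observations to build an ambiguity set $\mathcal P$ and imposes

$$g(\theta,x)\le 0\qquad\forall\theta\in\mathcal P. \tag{1}$$

Gupta (2019) asks how small $\mathcal P$ can be if, for all $g$ concave in $\theta$, every solution of Eq. (1) must be feasible with posterior probability $1-\epsilon$. As $N\to\infty$ with $d$ fixed, the answer is the ellipsoid extending $z_{1-\epsilon}$ posterior standard deviations from the posterior mean, where $z_{1-\epsilon}$ is the normal quantile. Credible regions need a radius of order $\sqrt d$.

The saving is thus greatest when $d$ is large. The proof, however, uses the Bernstein-von Mises theorem, whose general high-dimensional versions ask for $N\gg d^2$ (Katsevich 2023). With many scenarios or covariates and few observations of each, the posterior is not close to normal, and the ellipsoid can violate the guarantee. Is the radius $z_{1-\epsilon}$ then an artifact of normality? How much must be added to the ellipsoid to repair it, and is the repaired set tractable?

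We answer these questions under one assumption, which places no restriction on $N$.

**Assumption 1 (A1).** *The posterior has a log-concave density.*

Under A1, most one-dimensional marginals are nearly normal when $d$ is large (Klartag 2007). This fact alone does not settle the matter. An ambiguity set must protect every direction, and since its support function is convex, rare directions can inflate it everywhere (Sec. 2.2). We therefore need to know how the non-normal directions are arranged.

Our contributions are as follows:

1. We prove a Berry-Esseen bound for *every* marginal of an arbitrary log-concave vector, with a sharp exponent. It implies that a nearly orthogonal family of non-normal directions has only $O(d)$ members.
2. We prove a finite-sample counterpart of Gupta's optimality theorem. Adding a polytope with $O(d)$ vertices to a slightly inflated ellipsoid restores the guarantee. Adding the same polytope to any convex set with the guarantee covers a slightly deflated ellipsoid.
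3. We show that the smallest mean width of a convex set with the guarantee tends to $z_{1-\epsilon}$ as $d\to\infty$, uniformly over log-concave posteriors. At $\epsilon=0.1$, Gupta's general-purpose ellipsoid exceeds this value by a factor of 2.34, and the set based on conditional value at risk by a factor tending to 1.37.
4. We show that $O(d)$ linear functionals approximately determine the posterior value at risk in all directions. This gives polynomial-size approximations of the exactly optimal set whenever it exists.

Existing finite-sample constructions use moment or tail bounds (Nemirovski and Shapiro 2006, Gupta 2019, Bertsimas et al. 2021) or are tailored to one decision problem (Petrik and Russel 2019). To our knowledge, none reaches the normal radius for general log-concave posteriors.

The closest mathematical work falls into two groups. The first treats *random* directions (Sudakov 1978, Klartag 2007, Bobkov et al. 2020, Klartag 2026). It gives better rates than ours for a typical direction and bounds the measure of the exceptional set. But even a set of measure zero can contain exponentially many nearly orthogonal vectors. The second group treats *specified* directions under symmetry. Meckes and Meckes (2007) obtain bounds in terms of a tight frame when the distribution is invariant under the associated reflections, and Klartag (2009) obtains the optimal rate for unconditional log-concave distributions. We show that a suitable frame exists without any symmetry.

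### 1.1. Notations

Let $\|\cdot\|$ denote the Euclidean norm, $\mathcal B$ its unit ball and $\mathbb S$ its unit sphere. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm. The support function of $\mathcal P$ is $\delta^*(v|\mathcal P)=\sup_{\theta\in\mathcal P}v^T\theta$.

The vector $U$ is uniform on $\mathbb S$, and $G$ is a standard normal vector. The scalar $\zeta$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We fix $0<\epsilon<1/2$ and write $z=z_{1-\epsilon}$. Constants $C_\epsilon$ depend only on $\epsilon$ and may change between occurrences.

## 2. Model Setup and Background

Fix the data, and let $\tilde\theta$ follow the posterior, with mean $\mu_N$ and covariance $\Sigma_N$. If the parameter space has empty interior, we work in its affine hull and let $d$ be the dimension of that hull.

**Definition 1 (Gupta 2019).** A set $\mathcal P$ has the *posterior feasibility guarantee* if, for every $g$ closed and concave in $\theta$, each solution $x$ of Eq. (1) satisfies $\mathbb P(g(\tilde\theta,x)\le0)\ge1-\epsilon$. For brevity, we call such a set *valid*.

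Validity is affine invariant, so we use the standardized parameter $X=\Sigma_N^{-1/2}(\tilde\theta-\mu_N)$ throughout. It is *isotropic*: $\mathbb EX=0$ and $\mathbb EXX^T=I$. In these coordinates the asymptotically optimal ellipsoid is $z\mathcal B$. We allow ambiguity sets to extend beyond the parameter space; see Gupta (2019, Lemma EC.1) on intersecting with it.

Define the posterior value at risk by

$$q(v)=\inf\{t:\mathbb P(v^TX\le t)\ge1-\epsilon\}.$$

By Gupta (2019, Thm. 1), following Bertsimas et al. (2018), a nonempty, closed, convex $\mathcal P$ is valid if and only if

$$\delta^*(v|\mathcal P)\ge q(v)\qquad\forall v\in\mathbb R^d. \tag{2}$$

A smallest such set $\mathcal P^{\rm opt}$ exists exactly when $q$ is convex, and then $q$ is its support function (Gupta 2019, Thm. 2). To compare sets that are not nested, we use the mean width $w(\mathcal P)=\mathbb E\,\delta^*(U|\mathcal P)$, normalized so that $w(r\mathcal B)=r$. It is the average safety margin that $\mathcal P$ imposes on a linear constraint, measured in posterior standard deviations.

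### 2.1. Log-Concave Posteriors

Several of Gupta's examples satisfy A1 for all data. Finite-support models and mixtures of known distributions do so under any Dirichlet prior with parameters at least one, because their likelihoods are products of linear functions. Logistic and Poisson demand models do so under normal priors.

We use log-concavity mainly through the Poincaré inequality

$$\operatorname{Var}f(X)\le K\,\mathbb E\|\nabla f(X)\|^2\qquad\text{for all locally Lipschitz } f. \tag{3}$$

Linear functions show that $K\ge1$. Every isotropic log-concave vector satisfies Eq. (3) with a universal constant $K$. This is the Kannan-Lovász-Simonovits conjecture, proved in recent preprints (Bizeul et al. 2026, Balasubramanian and Kasiviswanathan 2026).

The upper bounds in Secs. 3 and 4 assume only Eq. (3) and display their dependence on $K$. The earlier estimate $K=O(\log d)$ of Klartag (2023) would cost only logarithmic factors there.

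### 2.2. Typical Directions Are Not Enough

Conditional value at risk is a convex upper bound on $q$ (Nemirovski and Shapiro 2006). When most marginals are nearly normal, it yields a valid set of mean width about $\varphi(z)/\epsilon$, which is strictly larger than $z$. Normality of most marginals cannot give more.

**Theorem 1.** *Let $X$ be uniform on the $2d$ points $\pm\sqrt d\,e_i$. As $d\to\infty$, $q(U)\to z$ in probability. Nevertheless, every valid closed convex set has $w(\mathcal P)\ge\varphi(z)/\epsilon-o(1)$.*

This distribution is isotropic but violates A1. All proofs are in the appendix.

## 3. A Berry-Esseen Bound in Every Direction

For $v\in\mathbb S$, we measure non-normality by Zolotarev's distance of order three,

$$\Delta(v)=\sup\left\{|\mathbb E\psi(v^TX)-\mathbb E\psi(\zeta)|:\ \psi\in C^3(\mathbb R),\ \|\psi'''\|_\infty\le1\right\}.$$

If $X$ has independent coordinates with bounded third moments, Lindeberg's argument bounds $\Delta(v)$ by a multiple of the Lyapunov ratio $\sum_i|v_i|^3$. A general posterior has no preferred coordinates. We replace them by a *tight frame*, meaning a measure $\lambda$ on $\mathbb S$ with $\int uu^T\,d\lambda(u)=I$. Its Lyapunov ratio is

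$$L_\lambda(v)=\int|u^Tv|^3\,d\lambda(u).$$

**Theorem 2.** *Suppose $X$ is isotropic and satisfies Eq. (3). Then there is a tight frame $\lambda$ such that*

$$\Delta(v)^2\le32K^2L_\lambda(v)\qquad\forall v\in\mathbb S.$$

One frame serves all directions, and under A1 the constant is universal. Compared with the independent case we lose a square root. This loss is unavoidable, even for a Wishart distribution, the usual posterior of a precision matrix.

**Theorem 3.** *For each integer $p\ge4$, there is an isotropic log-concave vector in dimension $p(p+1)/2$ with the following property. For every tight frame $\lambda$, some $v\in\mathbb S$ satisfies*

$$L_\lambda(v)\le\frac{22}{p}\qquad\text{and}\qquad\Delta(v)^2\ge\frac1{18(p+1)}.$$

*Hence no dimension-free bound $\Delta\le CL_\lambda^\gamma$ is possible with $\gamma>1/2$.*

A tight frame has total mass $d$, so it cannot place much mass near many unrelated directions. This gives the structural fact that we need.

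**Corollary 1.** *Under the assumptions of Thm. 2, let $0<\eta\le1$. Suppose $v_1,\dots,v_n\in\mathbb S$ satisfy $\Delta(v_r)\ge\eta$ for all $r$, and $|v_r^Tv_s|\le2^{-13}(\eta/K)^4$ for $r\ne s$. Then $n\le128K^2d/\eta^2$.*

## 4. Constructing Ambiguity Sets and Their Relative Size

We next give a finite-sample counterpart of Gupta (2019, Thm. 7).

**Theorem 4.** *Suppose $X$ is isotropic and satisfies Eq. (3), and let $0<\kappa<\min(1,z)$. There are $m\le C_\epsilon K^2\kappa^{-8}d$ unit vectors $b_1,\dots,b_m$ and a number $R\le C_\epsilon K^4\kappa^{-16}$ such that*

$$\big|q(v)-z\|v\|\big|\le\kappa\|v\|+R\max_i|b_i^Tv|\qquad\forall v\in\mathbb R^d. \tag{4}$$

*Consequently, with $\mathcal Q=R\operatorname{conv}\{\pm b_1,\dots,\pm b_m\}$:*

1. *The set $\mathcal P_\kappa=(z+\kappa)\mathcal B+\mathcal Q$ is valid.*
2. *Every valid closed convex set $\mathcal P$ satisfies $(z-\kappa)\mathcal B\subseteq\mathcal P+\mathcal Q$.*
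3. *The polytope has mean width $w(\mathcal Q)\le R\sqrt{2\log(2m)/d}$.*

Under A1, with $\epsilon$ and $\kappa$ fixed, the polytope thus has $O(d)$ vertices, bounded radius and mean width $O(\sqrt{\log d/d})$. None of these bounds depends on the sample size.

**Remark 1.** The constraint $\delta^*(v|\mathcal P_\kappa)\le t$ holds exactly when some $s$ satisfies $(z+\kappa)\|v\|+Rs\le t$ and $|b_i^Tv|\le s$ for all $i$. It therefore consists of one second-order cone constraint and $O(d)$ linear inequalities.

**Remark 2.** Linear growth of $m$ is necessary. Let $X$ have independent, identically distributed coordinates with $|q(e_1)-z|\ge2\kappa$. Eq. (4) forces $\max_i|b_i^Te_j|\ge\kappa/R$ for each $j$. Summing squares over $j$ gives $m\ge(\kappa/R)^2d$.

Using the frame directly gives a rate for the optimal mean width.

**Theorem 5.** *Suppose $X$ is isotropic and satisfies Eq. (3). Let $w^*$ be the infimum of $w(\mathcal P)$ over valid closed convex sets. Then*

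$$|w^*-z|\le C_\epsilon K^{1/4}d^{-1/16}.$$

In mean width, high dimension therefore leads to the same benchmark as abundant data.

## 5. The Non-Normal Directions

The set $\mathcal P_\kappa$ may be conservative in directions correlated with some $b_i$, and an optimal decision may point in such a direction. We now show that $O(d)$ vectors also account for the value of $q$ there.

**Theorem 6.** *For each $\kappa\in(0,1)$ there is a constant $C=C(\epsilon,\kappa)$ with the following property. Under A1, there are $m\le Cd$ unit vectors $b_1,\dots,b_m$ such that*

$$|q(v)-q(v')|\le\kappa+C\max_i|b_i^T(v-v')|\qquad\forall v,v'\in\mathbb S.$$

In the seminorm $\max_i|b_i^Tv|$, the sphere has a net of polynomial size at any fixed accuracy. Hence polynomially many values of $q$ approximately determine all the others. This leads to sets that are near-optimal in every direction.

**Theorem 7.** *For each $\kappa\in(0,1)$ there is a constant $C=C(\epsilon,\kappa)$ with the following property. Suppose A1 holds and $\mathcal P^{\rm opt}$ exists. Then some set $\mathcal P$ satisfies*

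$$\mathcal P^{\rm opt}\subseteq\mathcal P\subseteq\mathcal P^{\rm opt}+\kappa\mathcal B$$

*and has a second-order cone representation with at most $Cd^{C}$ variables and constraints. In particular, $\mathcal P$ is valid.*

The set $\mathcal P^{\rm opt}$ exists, for example, for every centrally symmetric log-concave posterior (Meyer and Reisner 1991, Bobkov 2010). In that case $\mathcal P^{\rm opt}\supseteq(1/2-\epsilon)\mathcal B$, since a standardized log-concave density on $\mathbb R$ is at most one (Lovász and Vempala 2007). Thm. 7 then gives, for every fixed $\alpha>1$, a valid set of polynomial size inside $\alpha\mathcal P^{\rm opt}$.

## 6. Conclusion

For log-concave posteriors, the optimality of the radius $z_{1-\epsilon}$ does not depend on asymptotic normality. At any fixed accuracy, the departures from normality that matter for an ambiguity set are carried by $O(d)$ directions, and a polytope of vanishing mean width absorbs them.

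Our results establish the existence of small conic representations. They do not provide an efficient algorithm for finding the vectors $b_i$, and the constants are too large for direct numerical use. We also do not claim that the powers of $\kappa$ in Thm. 4 or the rate in Thm. 5 are sharp.

## Appendix: Proofs

By Chebyshev's inequality,

$$z\le\epsilon^{-1/2}\qquad\text{and}\qquad|q(v)|\le\epsilon^{-1/2}\quad\forall v\in\mathbb S. \tag{A.1}$$

Eq. (3) implies that $X$ has finite moments of all orders, which justifies the differentiations under expectations below.

**Proof of Thm. 1.** Write $U=G/\|G\|$. Given $G$, the variable $U^TX$ is uniform on the numbers $\pm\sqrt d\,G_i/\|G\|$. The law of large numbers gives $q(U)\to z$ in probability.

Fix $\epsilon'\in(\epsilon,1/2)$, and let $z'=z_{1-\epsilon'}$ and $c=\varphi(z')/\epsilon'$. Define $V_i=c\operatorname{sgn}(G_i)\,\mathbb I(|G_i|>z')$, so that $\mathbb E[G|V]=V$. The fraction of nonzero entries of $V$ tends to $2\epsilon'$. Given $V$, the variable $V^TX$ equals $c\sqrt d$ with probability half that fraction. Thus $q(V)=c\sqrt d$ with probability tending to one, while $q\ge0$ always by symmetry. Jensen's inequality and Eq. (2) yield

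$$\sqrt d\,w(\mathcal P)\ge\mathbb E\,\delta^*(G|\mathcal P)\ge\mathbb E\,\delta^*(V|\mathcal P)\ge\mathbb E\,q(V)\ge(1-o(1))\,c\sqrt d.$$

Let $\epsilon'\downarrow\epsilon$. □

We prove Thm. 2 by duality. The dual statement follows from Lindeberg's replacement method (see Chatterjee 2006 for dependent variables), applied to the eigenspaces of a dual matrix in decreasing order of eigenvalue.

Given a positive definite matrix $A$ and $j\in\mathbb Z$, let $P_j$ be the orthogonal projection onto the span of the eigenvectors with eigenvalues in $(8^{-j-1},8^{-j}]$. Let $d_j$ be its rank. Write $P_{\ge j}=\sum_{l\ge j}P_l$, define $P_{>j}$ and $P_{<j}$ similarly, and set

$$\beta_j(y)=\sum_{l\ge j}2^{j-l}\|P_ly\|.$$

**Lemma A.1.** *We have $\sum_jd_j8^{-j}\le8\operatorname{tr}A$, and $\sum_j\beta_j(y)^2\le4$ for $y\in\mathbb S$. Suppose a seminorm $\rho$ satisfies $\rho(y)^3\le y^TAy$ on $\mathbb S$. Then, for $y\in\mathbb S$,*

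$$\rho(P_jy)\le2^{-j},\qquad\rho(\Pi y)\le2^{-j}\beta_j(y)\quad\text{for }\Pi\in\{P_j,P_{>j},P_{\ge j}\}.$$

*Proof.* The first claim holds because each eigenvalue in block $j$ exceeds $8^{-j-1}$. The second is Young's convolution inequality, since $\sum_{l\ge0}2^{-l}=2$. Finally, the hypothesis gives $\rho(P_ly)\le2^{-l}\|P_ly\|$ for each $l$, and we sum over $l$. □

The next lemma is a standard use of the Poincaré inequality in Stein's method (cf. Courtade et al. 2019).

**Lemma A.2.** *If $f\in C^2(\mathbb R^d)$ has bounded second derivatives, then in any orthonormal coordinates,*

$$\big|\mathbb E[X_if(X)-\partial_if(X)]\big|\le K\big(\mathbb E\|\nabla^2f(X)\|_F^2\big)^{1/2}.$$

*Proof.* Let $f_0(x)=f(x)-x^T\mathbb E\nabla f(X)$. By isotropy, the left side equals $|\mathbb E[X_if_0(X)]|$, which is at most $(\operatorname{Var}f_0(X))^{1/2}$. Applying Eq. (3) twice gives

$$\operatorname{Var}f_0(X)\le K\sum_k\operatorname{Var}\partial_kf(X)\le K^2\,\mathbb E\|\nabla^2f(X)\|_F^2.\qquad\square$$

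**Lemma A.3.** *Let $v_1,\dots,v_n\in\mathbb S$ and $\nu_1,\dots,\nu_n\ge0$. Suppose a symmetric matrix $A$ satisfies $\sum_r\nu_r|v_r^Ty|^3\le y^TAy$ for all $y\in\mathbb S$. Then*

$$\sum_r\nu_r\Delta(v_r)^2\le32K^2\operatorname{tr}A.$$

*Proof.* By adding a small multiple of $I$, we may assume $A$ is positive definite. Use its eigenvectors as coordinates, and let $I_j$ and $I_{\ge j}$ index the ranges of $P_j$ and $P_{\ge j}$. Lemma A.1 applies to $\rho(y)=(\sum_r\nu_r|v_r^Ty|^3)^{1/3}$.

Choose any $\psi_r\in C^3$ with $\|\psi_r'''\|_\infty\le1$, and set

$$D_r=\mathbb E\psi_r(v_r^TX)-\mathbb E\psi_r(\zeta),\qquad F(x)=\sum_r\nu_rD_r\psi_r(v_r^Tx),$$

$$Q=\sum_r\nu_rD_r^2,\qquad Q_j=\sum_r\nu_rD_r^2\beta_j(v_r)^2.$$

Then $Q=\mathbb EF(X)-\mathbb EF(G)$ and $\sum_jQ_j\le4Q$.

We first bound third derivatives. At every point,

$$\begin{aligned}
\sum_{i\in I_j}\sum_{k,l\in I_{\ge j}}(\partial_{ikl}F)^2
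&\le\sum_{r,s}\nu_r\nu_s|D_rD_s|\,|v_s^TP_jv_r|\,(v_s^TP_{\ge j}v_r)^2\\
&\le\sum_r\nu_rD_r^2\sum_s\nu_s|v_s^TP_jv_r|\,(v_s^TP_{\ge j}v_r)^2\\
&\le\sum_r\nu_rD_r^2\,\rho(P_jv_r)\,\rho(P_{\ge j}v_r)^2\ \le\ 8^{-j}Q_j.
\end{aligned}\tag{A.2}$$

The first line expands the squares. The second uses $|D_rD_s|\le(D_r^2+D_s^2)/2$ and symmetry in $r,s$. The third uses Hölder's inequality and Lemma A.1.

We now replace $X$ by an independent $G$, one block at a time. For $t\in[0,\pi/2]$, let

$$Y_{j,t}=P_{<j}G+P_j(G\cos t+X\sin t)+P_{>j}X.$$

Gaussian integration by parts gives

$$\frac d{dt}\mathbb EF(Y_{j,t})=\cos t\sum_{i\in I_j}\mathbb E\big[X_i\,\partial_iF(Y_{j,t})-\sin t\ \partial_{ii}F(Y_{j,t})\big].$$

Fix $G$, and regard $f_i=\partial_iF(Y_{j,t})$ as a function of $X$. For $i\in I_j$,

$$\partial_if_i=\sin t\ \partial_{ii}F(Y_{j,t}),\qquad\|\nabla^2f_i\|_F^2\le\sum_{k,l\in I_{\ge j}}\big(\partial_{ikl}F(Y_{j,t})\big)^2.$$

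Lemma A.2, the Cauchy-Schwarz inequality over $i\in I_j$, and Eq. (A.2) therefore give

$$\Big|\frac d{dt}\mathbb EF(Y_{j,t})\Big|\le K\cos t\,\big(d_j8^{-j}Q_j\big)^{1/2}.$$

Since $Y_{j,0}=Y_{j+1,\pi/2}$, the integrals over $t$ telescope to $\mathbb EF(X)-\mathbb EF(G)$. Hence

$$Q\le K\sum_j(d_j8^{-j}Q_j)^{1/2}\le K(8\operatorname{tr}A)^{1/2}(4Q)^{1/2}.$$

Thus $Q\le32K^2\operatorname{tr}A$. Take the supremum over the $\psi_r$. □

**Proof of Thm. 2.** The argument follows the pattern of Pietsch's domination theorem. For $M\succeq0$, let $\Lambda(M)$ be the set of nonnegative measures on $\mathbb S$ with $\int uu^Td\lambda\preceq M$. It is convex and weakly compact, since its members have mass at most $\operatorname{tr}M$.

Fix $v_1,\dots,v_n\in\mathbb S$ and a probability vector $\nu$, and define

$$h(M)=\max_{\lambda\in\Lambda(M)}\sum_r\nu_rL_\lambda(v_r).$$

This function is finite, concave and positively homogeneous on the semidefinite cone. It has a symmetric supergradient $A$ at the interior point $I$. The supergradient inequality at $M=0$ and $M=2I$ gives $h(I)=\operatorname{tr}A$. Hence $h(M)\le\operatorname{tr}(AM)$ for all $M\succeq0$.

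Taking $M=yy^T$ and the unit mass at $y\in\mathbb S$ shows that $A$ satisfies the hypothesis of Lemma A.3. Therefore

$$\max_{\lambda\in\Lambda(I)}\sum_r\nu_r\big(32K^2L_\lambda(v_r)-\Delta(v_r)^2\big)\ge0.$$

This holds for every $\nu$. By the minimax theorem, a single $\lambda\in\Lambda(I)$ satisfies $\Delta(v_r)^2\le32K^2L_\lambda(v_r)$ for all $r$. Each such inequality defines a closed subset of $\Lambda(I)$, so compactness gives one $\lambda$ that works for all $v\in\mathbb S$.

Finally, add point masses at orthonormal eigenvectors of $I-\int uu^Td\lambda$, weighted by the eigenvalues. This makes $\lambda$ a tight frame and can only increase $L_\lambda$. □

**Proof of Thm. 3.** Let $W$ be a $p\times p$ Wishart matrix with identity scale and $p+1$ degrees of freedom. Its density is proportional to $e^{-\operatorname{tr}W/2}$ on the semidefinite cone, so it is log-concave. For symmetric $V$, the variable $\operatorname{tr}(VW)$ has variance $2(p+1)\operatorname{tr}V^2$ and third cumulant $8(p+1)\operatorname{tr}V^3$. Thus

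$$X=\frac{W-(p+1)I}{\sqrt{2(p+1)}}$$

is isotropic among symmetric matrices with the Frobenius inner product.

For a unit vector $y\in\mathbb R^p$, let $V_y=(yy^T-I/p)/\sqrt{1-1/p}$. Then $\|V_y\|_F=1$ and $\operatorname{tr}V_y^3=(p-2)/\sqrt{p(p-1)}\ge1/2$. The test function $t^3/6$ gives

$$\Delta(V_y)\ge\frac1{12}\sqrt{\frac8{p+1}},$$

which is the required lower bound.

Now let $y$ be uniformly distributed. Fix a symmetric $B$ with $\|B\|_F=1$, and let $B_0$ be its traceless part. For $G$ standard normal in $\mathbb R^p$,

$$\mathbb E(G^TB_0G)^4=48\operatorname{tr}B_0^4+12(\operatorname{tr}B_0^2)^2\le60.$$

The length and direction of $G$ are independent, and $\mathbb E\|G\|^6\ge p^3$. It follows that $\mathbb E|\operatorname{tr}(BV_y)|^3\le(4/3)^{3/2}60^{3/4}p^{-3}$. A tight frame has mass $p(p+1)/2\le5p^2/8$, so $\mathbb EL_\lambda(V_y)\le22/p$. Some $y$ satisfies this bound. □

**Lemma A.4.** *Let $\delta>0$, and suppose $v_1,\dots,v_n\in\mathbb S$ satisfy $|v_r^Tv_s|\le\delta$ for $r\ne s$. Then*

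$$\sum_r|v_r^Ty|^3\le2+\sqrt{2\delta}\sum_r(v_r^Ty)^2\qquad\forall y\in\mathbb S.$$

*Proof.* Let $k=\lfloor1/\delta\rfloor+1$. The Gram matrix of any $k$ or fewer of the vectors has operator norm at most $1+(k-1)\delta\le2$. Hence the $k$ largest numbers $(v_r^Ty)^2$ sum to at most 2, and each remaining one is at most $2/k\le2\delta$. Bound the cubes in the two groups separately. □

**Proof of Corollary 1.** Let $\ell=\eta^2/(32K^2)$ and $\delta=\ell^2/8=2^{-13}(\eta/K)^4$. Thm. 2 gives $L_\lambda(v_r)\ge\ell$. Integrating Lemma A.4 against $\lambda$ yields $n\ell\le2d+n\ell/2$, so $n\le4d/\ell$. □

**Lemma A.5.** *There is $c_\epsilon\ge1$ such that $|q(v)-z|\le c_\epsilon\Delta(v)^{1/4}$ for all $v\in\mathbb S$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, and let $c_0=\|\chi'''\|_\infty$. For $0<h\le1$, testing with translates of $\chi(\cdot/h)$ gives

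$$\mathbb P(v^TX\le z+2h)\ge\Phi(z+h)-c_0\Delta(v)/h^3,$$

$$\mathbb P(v^TX\le z-2h)\le\Phi(z-h)+c_0\Delta(v)/h^3.$$

Also $|\Phi(z\pm h)-\Phi(z)|\ge h\varphi(z+1)$. Thus $|q(v)-z|\le2h$ whenever $h^4\varphi(z+1)>c_0\Delta(v)$. If no $h\le1$ qualifies, then $\Delta(v)\ge\varphi(z+1)/c_0$, and Eq. (A.1) suffices. □

**Proof of Thm. 4.** Let $\eta=(\kappa/c_\epsilon)^4$ and $\delta=2^{-13}(\eta/K)^4$. Choose a maximal family of unit vectors $b_i$ with $\Delta(b_i)\ge\eta$ and pairwise inner products at most $\delta$ in absolute value. If no unit vector has $\Delta\ge\eta$, take $b_1=e_1$. By Corollary 1, $m\le128K^2d/\eta^2$.

Let $v\in\mathbb S$. If $\Delta(v)<\eta$, then $|q(v)-z|\le\kappa$ by Lemma A.5. Otherwise, maximality gives $\max_i|b_i^Tv|>\delta$, while $|q(v)-z|\le2\epsilon^{-1/2}$ by Eq. (A.1). Eq. (4) follows by homogeneity, with $R=2\epsilon^{-1/2}/\delta$.

Since $\delta^*(v|\mathcal Q)=R\max_i|b_i^Tv|$, Statements 1 and 2 follow from Eqs. (2) and (4) by comparing support functions. Statement 3 is the usual bound on a maximum of $2m$ sub-Gaussian variables, using $\mathbb Ee^{tb_i^TU}\le e^{t^2/(2d)}$. □

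**Proof of Thm. 5.** Take $\lambda$ from Thm. 2, and note that $\|v\|_\lambda=L_\lambda(v)^{1/3}$ is a norm. Lemma A.5 gives $|q(v)-z|\le C_\epsilon K^{1/4}\|v\|_\lambda^{3/8}$ on $\mathbb S$. Apply $s^{3/8}\le s_0^{3/8}(1+s/s_0)$ with $s_0=d^{-1/6}$. By homogeneity, for all $v$,

$$\big|q(v)-z\|v\|\big|\le E(v):=C_\epsilon K^{1/4}d^{-1/16}\big(\|v\|+d^{1/6}\|v\|_\lambda\big).$$

Since $\mathbb EU_1^4\le3/d^2$, we have $\mathbb E\|U\|_\lambda\le(d\,\mathbb E|U_1|^3)^{1/3}\le3^{1/4}d^{-1/6}$. Thus $\mathbb E[E(U)]\le C_\epsilon K^{1/4}d^{-1/16}$.

The norm $z\|v\|+E(v)$ dominates $q$, so it is the support function of a valid set. This gives $w^*\le z+\mathbb E[E(U)]$. Conversely, Eq. (2) gives $w^*\ge\mathbb E\,q(U)\ge z-\mathbb E[E(U)]$. □

For Thm. 6, we apply the same block decomposition to cumulant tensors.

**Lemma A.6.** *Let $T$ be a symmetric tensor of order $k\ge3$ with $\|T(y,\cdot)\|_F\le a$ for all $y\in\mathbb S$. Let $w_r,u_r\in\mathbb S$ for $r=1,\dots,n$, and suppose $|w_r^Tw_s|\le\delta$ for $r\ne s$, where $\delta>0$. With $\tau=2d/n+\sqrt{2\delta}$,*

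$$\frac1n\sum_r|T(w_r,u_r,\dots,u_r)|\le12ka\,\tau^{1/6}.$$

*Proof.* After changing signs of the $w_r$, the left side equals $\langle T,H\rangle$, where $H=n^{-1}\sum_rw_r\otimes u_r^{\otimes(k-1)}$. Define

$$A=\frac1{n\tau}\Big(2I+\sqrt{2\delta}\sum_rw_rw_r^T\Big)+\frac1n\sum_ru_ru_r^T,$$

$$\rho_1(y)^3=\frac1{n\tau}\sum_r|w_r^Ty|^3,\qquad\rho_2(y)^3=\frac1n\sum_r|u_r^Ty|^3.$$

Then $\operatorname{tr}A=2$. Both seminorms satisfy the hypothesis of Lemma A.1, the first by Lemma A.4.

Classify tensor entries by their smallest block index $j$ and the first position $p$ at which it occurs. This gives $H=\sum_j\sum_{p=1}^kH_{j,p}$, where

$$H_{j,p}=\big(P_{>j}^{\otimes(p-1)}\otimes P_j\otimes P_{\ge j}^{\otimes(k-p)}\big)H.$$

The $p$-th index of $H_{j,p}$ takes only $d_j$ values. By symmetry of $T$, it follows that $|\langle T,H_{j,p}\rangle|\le a\sqrt{d_j}\,\|H_{j,p}\|_F$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the first three projections defining $H_{j,p}$. Expand the squared norm and bound the other $k-3$ inner products by one. Hölder's inequality and Lemma A.1, with $\beta_j(w_r)\le2$, then give

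$$\begin{aligned}
\|H_{j,p}\|_F^2&\le\frac1{n^2}\sum_{r,s}|w_s^T\Pi_1w_r|\,|u_s^T\Pi_2u_r|\,|u_s^T\Pi_3u_r|\\
&\le\frac{\tau^{1/3}}n\sum_r\rho_1(\Pi_1w_r)\,\rho_2(\Pi_2u_r)\,\rho_2(\Pi_3u_r)
\ \le\ \frac{2\tau^{1/3}8^{-j}}n\sum_r\beta_j(u_r)^2.
\end{aligned}$$

Summing over $p$, and over $j$ by the Cauchy-Schwarz inequality, yields

$$\langle T,H\rangle\le ka\,(16)^{1/2}(8\tau^{1/3})^{1/2}\le12ka\,\tau^{1/6}.\qquad\square$$

**Proof of Thm. 6.** *Step 1: Finitely many cumulants suffice.* We claim there is an integer $k_0\ge3$, depending only on $\epsilon$ and $\kappa$, with the following property. If two standardized log-concave laws on $\mathbb R$ have cumulants of orders $3,\dots,k_0$ within $1/k_0$ of each other, then their $(1-\epsilon)$-quantiles differ by at most $\kappa$.

Otherwise, take a violating pair for each $k_0$. All these laws satisfy $\mathbb P(|Y|>t)\le e^{1-t}$ (Lovász and Vempala 2007). Along a subsequence, both laws therefore converge weakly and in every moment to standardized log-concave limits. The limits have equal moments and exponential tails, so they coincide. Their common distribution function is continuous and strictly increasing on its support. Hence both quantiles converge to the same number, a contradiction.

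*Step 2: A bound on cumulant tensors.* Let $\Psi(s)=\log\mathbb Ee^{s^TX}$, which is finite near zero, and let $T_k=\nabla^k\Psi(0)$. The $k$-th cumulant of $v^TX$ is $T_k(v,\dots,v)$. We need the estimate

$$\|T_k(y,\cdot)\|_F\le(k-1)!\,K^{(k-1)/2}\qquad\forall y\in\mathbb S. \tag{A.3}$$

Bounds of this kind and their link to Appell polynomials are known (see Bizeul et al. 2026, Balasubramanian and Kasiviswanathan 2026). We include the short derivation from Eq. (3).

Define symmetric tensor-valued polynomials $H_j$ by $e^{s^Tx-\Psi(s)}=\sum_j\langle H_j(x),s^{\otimes j}\rangle/j!$. Then $H_0=1$. Comparing coefficients gives, for $j\ge1$ and symmetric $B$,

$$\mathbb EH_j(X)=0,\qquad\partial_i\langle H_j,B\rangle=j\langle H_{j-1},B(e_i,\cdot)\rangle,\qquad\mathbb E[(y^TX)H_j(X)]=T_{j+1}(y,\cdot).$$

The first two identities and Eq. (3) imply, by induction, $\mathbb E\langle H_j(X),B\rangle^2\le(j!)^2K^j\|B\|_F^2$. The third identity and the Cauchy-Schwarz inequality then give Eq. (A.3).

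*Step 3: Choosing the vectors.* Set

$$a=(k_0-1)!\,K^{(k_0-1)/2},\qquad\eta=\frac1{4k_0^2},\qquad\tau_0=\Big(\frac\eta{12k_0a}\Big)^6,\qquad\delta=\frac{\tau_0^2}8.$$

Under A1, $K$ is universal, so these numbers depend only on $\epsilon$ and $\kappa$. For $3\le k\le k_0$, let $\sigma_k(w)=\max_{u\in\mathcal B}|T_k(w,u,\dots,u)|$. By Eq. (A.3), $\sigma_k(w)\le a\|w\|$.

Consider $n$ unit vectors with $\sigma_k\ge\eta$ and pairwise inner products at most $\delta$ in absolute value. Lemma A.6 gives $2d/n+\tau_0/2\ge\tau_0$, so $n\le4d/\tau_0$. Choose a maximal such family for each $k$, and let $b_1,\dots,b_m$ be their union together with $e_1,\dots,e_d$. Write $\|w\|_b=\max_i|b_i^Tw|$. By maximality and homogeneity,

$$\sigma_k(w)\le\eta\|w\|+(a/\delta)\|w\|_b\qquad\forall w\in\mathbb R^d.$$

For $v,v'\in\mathbb S$, differentiation along the segment between them gives

$$|T_k(v,\dots,v)-T_k(v',\dots,v')|\le k\,\sigma_k(v-v')\le\frac1{2k_0}+\frac{k_0a}\delta\|v-v'\|_b.$$

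Let $\delta_0=\delta/(2ak_0^2)$. If $\|v-v'\|_b\le\delta_0$, Step 1 gives $|q(v)-q(v')|\le\kappa$. Otherwise, Eq. (A.1) gives $|q(v)-q(v')|\le2\epsilon^{-1/2}\|v-v'\|_b/\delta_0$. □

**Proof of Thm. 7.** Apply Thm. 6 with accuracy $\kappa/4$, obtaining a constant $C_1$ and the norm $\|\cdot\|_b$ from its proof. Let $\delta=\kappa/(8C_1)$. For unit vectors,

$$\|v-v'\|_b\le2\delta\implies|q(v)-q(v')|\le\kappa/2. \tag{A.4}$$

Since $m\le C_1d$, there is $d_0=d_0(\epsilon,\kappa)$ such that $\sqrt{2\log(2m)/(d-1)}\le\delta$ whenever $d\ge d_0$. Suppose first that $d\ge d_0$.

The dual Sudakov inequality (Ledoux and Talagrand 1991, Sec. 3.3) states that $\mathcal B$ can be covered by at most $\exp(c(\mathbb E\|G\|_b/r)^2)$ balls of $\|\cdot\|_b$-radius $r$, with $c$ universal. Here $\mathbb E\|G\|_b\le\sqrt{2\log(2m)}$. Taking $r=\delta/2$, we obtain $J\le(2m)^{8c/\delta^2}$ unit vectors $v_1,\dots,v_J$ such that the sets

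$$\mathcal C_j=\{v\in\mathcal B:\|v-v_j\|_b\le\delta\}$$

cover $\mathbb S$. Define

$$\mathcal P=\{\theta:\delta^*(\theta|\mathcal C_j)\le q(v_j)+\kappa/2,\quad j=1,\dots,J\}.$$

If $\theta\in\mathcal P$ and $v\in\mathbb S\cap\mathcal C_j$, then $v^T\theta\le q(v_j)+\kappa/2\le q(v)+\kappa$ by Eq. (A.4). Thus $\mathcal P\subseteq\mathcal P^{\rm opt}+\kappa\mathcal B$.

Next, let $v\in\mathcal C_j$. A uniform unit vector $y$ in a hyperplane orthogonal to $v$ has $\mathbb E\|y\|_b\le\sqrt{2\log(2m)/(d-1)}\le\delta$. Choose one with $\|y\|_b\le\delta$. The vectors $v_\pm=v\pm\sqrt{1-\|v\|^2}\,y$ lie on $\mathbb S$ and satisfy $\|v_\pm-v_j\|_b\le2\delta$. For $\theta\in\mathcal P^{\rm opt}$, Eq. (A.4) gives

$$v^T\theta\le\tfrac12\big(q(v_+)+q(v_-)\big)\le q(v_j)+\kappa/2.$$

Hence $\mathcal P^{\rm opt}\subseteq\mathcal P$.

Let $B$ be the matrix with columns $b_i$. Each $\mathcal C_j$ has a strictly feasible point, namely a slight contraction of $v_j$. By conic duality, the $j$-th constraint defining $\mathcal P$ holds exactly when some $s\in\mathbb R^m$ satisfies

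$$\|\theta-Bs\|+v_j^TBs+\delta\|s\|_1\le q(v_j)+\kappa/2.$$

This is a second-order cone representation with $O(J(m+d))$ variables and constraints.

Finally, suppose $d<d_0$. Take a Euclidean $(\kappa\sqrt\epsilon/2)$-net $\{v_j\}$ of $\mathbb S$, whose size is bounded in terms of $\epsilon$ and $\kappa$, and let

$$\mathcal P=\{\theta\in\epsilon^{-1/2}\mathcal B:v_j^T\theta\le q(v_j)\ \ \forall j\}.$$

By Eq. (A.1), $\mathcal P^{\rm opt}\subseteq\epsilon^{-1/2}\mathcal B$. Hence $\mathcal P^{\rm opt}\subseteq\mathcal P$, and $q$ is $\epsilon^{-1/2}$-Lipschitz. Comparing $v\in\mathbb S$ with its nearest net point gives $v^T\theta\le q(v)+\kappa$ for all $\theta\in\mathcal P$, which is the other inclusion. □
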